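# Trajectory Reuse in Natural Policy Gradient with Learned Sampling: Convergence Rate and the Exact Local Minimax Constant for Atomless MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Wang and Zhou proved asymptotic normality, at the scale of the square root of the step size, for natural policy gradient with trajectory reuse. Their method needs exact advantages and occupancy ratios. We give a variant that needs neither, and that learns from past episodes how to act, when to reset, and which control variate to use. We consider discounted MDPs with finitely many actions, a known bounded reward function, and smooth positive policies with a compact convex parameter set. Given convergence to a nondegenerate interior maximizer, the last iterate is asymptotically normal at scale $N^{-1/2}$, where $N$ counts observed states. Its covariance is determined by a convex design problem with value $\mathcal V$. If that maximizer is the only stationary point, and the initial and transition laws have no atoms, then the local asymptotic minimax suboptimality over all learners that act and reset is exactly $\mathcal V/(2N)$. Our method attains it.

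## 1 Introduction

Interaction is usually the main expense of policy optimization, so it is natural to use each trajectory more than once. Lin, Wang and Zhou [1] analyze this idea for natural policy gradient. Their algorithm, RNPG, reweights the last $K$ batches of size $B$ and satisfies $(\theta_n-\bar\theta)/\sqrt{\alpha_n}\Rightarrow\mathcal N(0,\Sigma_\infty)$. The limit is driven by the noise covariance $\Sigma_1/B+\Sigma_2/(KB)$, whose first term does not decrease with $K$. The result also requires the advantage function and the occupancy ratios, which depend on the unknown dynamics.

Later studies give finite-time stationarity rates for trajectory reuse [2] and near-minimax rates for variance-reduced policy gradient [3]. Sharp constants are known in other models. These include averaged stochastic approximation [4, 5], root finding and convex optimization with adaptive importance sampling [6, 7], and KL-regularized problems in which samples are allocated to state–action pairs [8]. For a fixed target policy, there are efficient gradient estimators [9–11] and jointly optimal behavior policies and baselines for evaluation [12]. Behavior policies have also been adapted during policy optimization [13]. These results leave a question open: how accurately can a parametric policy be optimized from $N$ observed states, and can a reuse method reach that accuracy?

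**Contributions.** Under Assumption 1 below, we (i) give a variant of RNPG that is computable from observed episodes over an infinite horizon; (ii) prove a central limit theorem at scale $N^{-1/2}$ for its last iterate, conditional on convergence to a nondegenerate interior maximizer; and (iii) prove that its constant is locally minimax among all learners that act and reset, when the MDP is atomless and that maximizer is the only stationary point.

## 2 Methodology

Let $M=(\mathcal S,\mathcal A,P,\mathcal R,\gamma,\rho_0)$ be an MDP with $\gamma\in(0,1)$. The policy $\pi_\theta$ has value function $V_\theta$, and we maximize $\eta(\theta)=\int V_\theta\,d\rho_0$ over $\Theta\subset\mathbb R^d$. The laws $\rho_0$ and $P$ are unknown. At each step a *learner* either resets and observes a draw from $\rho_0$, or acts at its current state and observes the next one. Its choices may be randomized and may depend on everything it has seen.

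**Assumption 1.** The set $\mathcal S$ is a Borel subset of a Euclidean space, $\mathcal A$ is finite, and $\mathcal R$ is bounded and known. The set $\Theta$ is compact and convex. On a neighborhood of $\Theta$, $\log\pi_\theta(a|s)$ and its first three derivatives in $\theta$ are bounded uniformly in $(s,a)$. The step sizes are $\alpha_n=\alpha n^{-\beta}$ with $\alpha>0$ and $0<\beta<1$.

**Histories and plans.** Write $h_t=(s_0,a_0,\dots,s_t)$. Let $\mu_t$ be the measure $\rho_0(ds_0)\prod_{k<t}P(ds_{k+1}|s_k,a_k)$, with counting measure on the actions, and let $\mu=\sum_t\mu_t$. A *plan* is a measurable function $b\ge0$ on histories such that $b(h_t)$ does not depend on $s_t$ and
$$\sum_a b(h_t,a,\cdot)\le b(h_t).$$
Plans form a convex cone, as in the sequence form of games [14].

A rule for acting and stopping corresponds to a plan with $b(h_0)=1$: the value $b(h_t)$ is the product of the probabilities of continuing with $a_0,\dots,a_{t-1}$. If the episode ends at $h_\nu$, then
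$$\mathbb E\sum_{t\le\nu}f(h_t)=\int bf\,d\mu. \tag{1}$$
In particular, its expected number of states is $L(b)=\int b\,d\mu$.

### 2.1 Natural Policy Gradient (NPG)

Define
$$p_\theta(h_t)=\prod_{k<t}\pi_\theta(a_k|s_k),\qquad Z_t(\theta)=\nabla\log p_\theta(h_t),\qquad r_\theta(s)=\sum_a\pi_\theta(a|s)\mathcal R(s,a).$$
Then $\nabla\eta(\theta)=\sum_t\mathbb E_\theta G_t(\theta)$, where
$$G_t(\theta)=\gamma^t\big(r_\theta(s_t)Z_t(\theta)+\nabla r_\theta(s_t)\big).$$

Given a gradient estimate $\hat g_n$, we update by
$$\theta_{n+1}=\arg\max_{\theta\in\Theta}\Big\{\hat g_n(\theta_n)^\top(\theta-\theta_n)-\frac1{2\alpha_n}(\theta-\theta_n)^\top\widehat F_n(\theta-\theta_n)\Big\}. \tag{2}$$
This is the NPG step projected in the $\widehat F_n$-norm. The Fisher estimate $\widehat F_n$ is $\epsilon I$, with $\epsilon>0$, plus any convex combination of the matrices $\nabla\log\pi_{\theta_n}\nabla\log\pi_{\theta_n}^\top$ at stored state–action pairs. We use only that $\epsilon I\preceq\widehat F_n\preceq CI$.

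### 2.2 RNPG with Learned Sampling

**Schemes.** Fix refining finite partitions of $\mathcal S$ that generate its Borel sets. A *scheme* $j$ has a depth $T_j\ge0$ and two tables, defined for $t<T_j$:

- Positive rational action probabilities $\kappa_j(a|h_t)$ with sum less than one. The remainder is the stopping probability.
- A critic $\varphi_j(h_t,a)\in\mathbb Q^d$.

Both tables depend on states only through one of the partitions. When the scheme is run at parameter $\vartheta$, it uses $\kappa_j(a|h_t)=\gamma\pi_\vartheta(a|s_t)$ and $\varphi_j=0$ for $t\ge T_j$. Denote its plan by $b_{j,\vartheta}$.

Enumerate the schemes, starting with the one of depth zero, and put $\ell_n=\lceil\log^2(n+2)\rceil$. Let $\mathcal I_n$ consist of the $j\le\ell_n$ for which $e^{T_j}$, $\|\varphi_j\|_\infty$ and $\underline\kappa_j^{-T_j}$ are at most $\ell_n$. Here $\underline\kappa_j$ is the smallest action or stopping probability in the table. These sets contain scheme 1 and increase to the whole list.

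**Estimator.** For an episode $\tau=h_\nu$, let
$$Y^{\ell}_{j,\vartheta}(\tau,\theta)=\sum_{t=0}^{\nu}\frac{p_\vartheta(h_t)}{b_{j,\vartheta}(h_t)}\Big[\min\Big\{\frac{p_\theta(h_t)}{p_\vartheta(h_t)},\ell\Big\}G_t(\theta)+\sum_a\pi_\vartheta(a|s_t)\varphi_j(h_t,a)-\varphi_j(h_{t-1},a_{t-1})\Big], \tag{3}$$
where the last term is zero at $t=0$. The critic terms are trajectory-wise control variates [9, 10], and the growing clipping level follows [15]. Clipping is inactive at $\theta=\vartheta$, and we then write $Y_{j,\vartheta}(\tau)$.

**Algorithm 1.** Start with $\theta_1\in\Theta$, $j_1=1$ and $q_1=1$. Iteration $n$ has three steps.

1. *Sample.* In each of $B$ independent slots, with probability $q_n$, run one episode of scheme $j_n$ at $\theta_n$, capped at $\ell_n$ transitions. Write $\mathrm{av}_n[f]=(Bq_n)^{-1}\sum_\tau f(\tau)$, summing over these episodes.

2. *Update.* Apply (2) with
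$$\hat g_n(\theta)=\frac1n\sum_{m=1}^n y_m(\theta),\qquad y_m(\theta)=\mathrm{av}_m\big[Y^{\ell_m}_{j_m,\theta_m}(\cdot,\theta)\big].$$

3. *Select.* Let $\omega_{m,j}(\tau)$ be the probability of the action and stopping decisions in $\tau$ under $(j,\theta_m)$, divided by that under $(j_m,\theta_m)$. For $j\in\mathcal I_{n+1}$, let $\widehat\Phi_{n,j}$ and $\widehat L_{n,j}$ be the averages over $n/2<m\le n$ of
$$\mathrm{av}_m[\omega_{m,j}Y_{j,\theta_m}Y_{j,\theta_m}^\top]\qquad\text{and}\qquad\mathrm{av}_m[\omega_{m,j}\cdot(\nu+1)].$$
Clip $\widehat L_{n,j}$ to $[1,\,T_j+(1-\gamma)^{-1}]$. Let $\widehat H_n$ be the symmetric part of the matrix with columns
$$-n^{1/4}\big[\hat g_n(\mathrm{Proj}_\Theta(\theta_n+n^{-1/4}e_i))-\hat g_n(\theta_n)\big],$$
replaced by $I$ if it is not positive definite. Set
$$j_{n+1}\in\arg\min_{j\in\mathcal I_{n+1}}\widehat L_{n,j}\operatorname{tr}(\widehat H_n^{-1}\widehat\Phi_{n,j}),\qquad q_{n+1}=1/\widehat L_{n,j_{n+1}}.$$

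**Practical note.** All weights involve only the learner's own probabilities, and selection uses no extra samples. The exhaustive list of schemes lets us avoid smoothness assumptions on the dynamics, but it may approach the optimum very slowly. Our guarantees are asymptotic.

## 3 Theoretical Results

Assumption 1 holds throughout, and the proofs are in the appendix. Call $\theta$ *stationary* if
$$\chi(\theta):=\max_{\theta'\in\Theta}\nabla\eta(\theta)^\top(\theta'-\theta)=0.$$

**Theorem 1 (Asymptotic Convergence).** *Suppose the set of values of $\eta$ at stationary points has empty interior. Then, almost surely, $\eta(\theta_n)$ converges and $\chi(\theta_n)\to0$. If there are finitely many stationary points, $\theta_n$ converges almost surely to one of them.*

**Discussion.** The gradient and Fisher estimates may share all their data. The analysis in the full version of [1] assumes that they are conditionally independent and that the Fisher estimate uses only the current batch.

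Call $\bar\theta$ *regular* if it is an interior stationary point with $H=-\nabla^2\eta(\bar\theta)\succ0$. At such a point, write $p=p_{\bar\theta}$ and $|u|^2=u^\top H^{-1}u$, and define
$$U_t=\gamma^t\big(V_{\bar\theta}(s_t)Z_t(\bar\theta)+\nabla V_{\bar\theta}(s_t)\big),\qquad \bar U_t=\mathbb E[U_t\mid h_{t-1},a_{t-1}],\qquad D_t=U_t-\bar U_t,$$
with $\bar U_0=\nabla\eta(\bar\theta)=0$. Thus $D_t=D(h_t)$ is the gradient noise caused by drawing $s_t$. For strictly positive plans with $L(b)<\infty$, put
$$\Sigma(b)=\int\frac{p^2DD^\top}{b}\,d\mu,\qquad J(b)=\operatorname{tr}(H^{-1}\Sigma(b)),\qquad \mathcal V=\inf_b L(b)J(b). \tag{4}$$
By scaling, this is the convex problem of minimizing $J$ subject to $L=1$. Its value is finite, as the plan $b^0(h_t)=\gamma^tp(h_t)$ shows. The criterion of cost times variance is the one used for randomized truncation in [16].

**Theorem 2 (Weak Convergence and Asymptotic Rate).** *Let $\bar\theta$ be regular. The matrices $L(b)\Sigma(b)$ converge to a common limit $\Sigma_\star$ along all minimizing sequences in (4), and $\operatorname{tr}(H^{-1}\Sigma_\star)=\mathcal V$.*

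*Let $N_n$ be the number of states observed in the first $n$ iterations. If $\{\theta_n\to\bar\theta\}$ has positive probability, then conditionally on this event $N_n/(nB)\to1$ almost surely and*
$$\sqrt{N_n}\,(\theta_{n+1}-\bar\theta)\Rightarrow\mathcal N\big(0,\;H^{-1}\Sigma_\star H^{-1}\big).$$

**Discussion.** For these step sizes, the error scale in Theorem 2 of [1] is $n^{-\beta/2}$. Here it is $n^{-1/2}$, and the limit does not depend on $\alpha$, $\beta$, $B$ or the Fisher estimate.

Let $\sigma_t^2=\mathbb E[|D_t|^2\mid h_{t-1},a_{t-1}]$, with $\sigma_0^2=\mathbb E|D_0|^2$. Cauchy–Schwarz gives
$$\mathcal V\ge\Big(\sum_t\mathbb E_{\bar\theta}\,\sigma_t\Big)^2. \tag{5}$$
Equality holds whenever $p\sigma$ is a plan: take $b=p\sigma+\varepsilon b^0$ and let $\varepsilon\downarrow0$.

For $\delta\in(0,1)$, let $\mathfrak M_\delta$ be the set of time-homogeneous MDPs obtained from $M$ by multiplying $\rho_0$ and each $P(\cdot|s,a)$ by densities with values in $[1-\delta,1+\delta]$. For a learner that observes at most $N$ states and outputs $\hat\theta\in\Theta$, let
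$$\mathrm{Risk}_N(M')=\mathbb E_{M'}\big[\max_\Theta\eta_{M'}-\eta_{M'}(\hat\theta)\big].$$
Given this budget, Algorithm 1 runs for $\lfloor(N-N^{3/4})/B\rfloor$ iterations, or until the budget is spent, and returns its last iterate.

**Theorem 3 (Exact Local Minimax Constant).** *Suppose $\bar\theta$ is regular and is the only stationary point for $M$.*

*(i) Algorithm 1 satisfies*
$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{M'\in\mathfrak M_\delta}N\,\mathrm{Risk}_N(M')\le\frac{\mathcal V}2.$$

*(ii) If $\rho_0$ and every $P(\cdot|s,a)$ have no atoms, then for every $\delta\in(0,1)$,*
$$\liminf_{N\to\infty}\ \inf_{\text{learners}}\ \sup_{M'\in\mathfrak M_\delta}N\,\mathrm{Risk}_N(M')\ge\frac{\mathcal V}2.$$

**Discussion.** Under these hypotheses, no choice of reuse size, averaging, exploration or model fitting improves the local minimax constant, even if the learner is told $M$ and $\delta$.

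The matrix $\Sigma(b)$ is the analogue, with stopping, of the *non-Markov* efficiency bound of Kallus and Uehara [11]. For a fixed behavior policy, they attain the generally smaller Markov bound by assuming convergence rates for nuisance estimators. We assume no such rates, and part (ii) shows that (4) is then the right constant although every member of $\mathfrak M_\delta$ is Markov. We claim no lower bound for discrete state spaces or for simulators that can revisit a chosen state.

## 4 Worked Examples

We compare constants by exact calculation and report no simulations.

### 4.1 Setting and Benchmark

Take $\mathcal A=\{-1,0,1\}$, $\Theta=[-1,1]$ and $\pi_\theta(a|s)\propto e^{\theta a}$. Let $\rho_0$ be uniform on $[-\sqrt3,\sqrt3]$, and for $\varsigma>0$ let
$$\mathcal R(s,a)=\mathbf 1\{a=0\}+\varsigma sa\,\mathbf 1\{|s|<2\}.$$
In both examples $\eta(\theta)=[(1-\gamma)(1+2\cosh\theta)]^{-1}$, so Theorem 3 applies with $\bar\theta=0$.

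The benchmark is the Polyak–Ruppert covariance $H^{-1}\Sigma H^{-1}$ of an on-policy gradient estimator [4]. To count states, we take $\Sigma$ to be the estimator's variance times its expected cost.

### 4.2 Example I: Noise at Every Step

Let $P(\cdot|s,a)=\rho_0$. Then $D_t=\frac23\varsigma\gamma^ts_t$, equality holds in (5), and
$$\Sigma_\star=\frac{4\varsigma^2}{9(1-\gamma)^2}.$$

The exact-advantage gradient sample of [1] is $(-a/3+\varsigma sa^2)/(1-\gamma)$. Its variance is $(2+18\varsigma^2)/(27(1-\gamma)^2)$, and the geometric rollout that generates it costs $1/(1-\gamma)$ states on average. Hence
$$\frac{\Sigma}{\Sigma_\star}=\frac{1+9\varsigma^2}{6\varsigma^2(1-\gamma)},$$
which is unbounded as $\varsigma\to0$ or $\gamma\to1$. We do not claim this ordering for every MDP, since exact advantages carry information that a learner lacks.

### 4.3 Example II: Noise Only at the Start

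Let $P(\cdot|s,a)$ be uniform on $[2,3]$. Then $D_t=0$ for $t\ge1$ and $\Sigma_\star=4\varsigma^2/9$. On-policy sampling with a geometric horizon and a perfect critic gives $L(b^0)\Sigma(b^0)=\Sigma_\star/(1-\gamma)$. Learning when to reset therefore saves a factor equal to the effective horizon.

## 5 Conclusion

Stored trajectories can be used both to estimate the gradient and to design the next episodes. Under Assumption 1, this gives an $N^{-1/2}$ limit law at regular limit points without advantage or occupancy oracles. For atomless MDPs whose only stationary point is regular, the resulting constant is locally minimax. Continuous actions, degenerate maximizers and finite-sample guarantees remain open.

## References

[1] Y. Lin, Y. Wang, and E. Zhou. Reusing historical trajectories in natural policy gradient via importance sampling: Convergence and convergence rate. *NeurIPS MLxOR Workshop*, 2025. Full version: *Operations Research*, 2025; arXiv:2403.00675.

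[2] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178.

[3] L. Cesani, M. Papini, and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

[4] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.

[5] J. Cutler, M. Díaz, and D. Drusvyatskiy. Stochastic approximation with decision-dependent distributions: Asymptotic normality and optimality. arXiv:2207.04173.

[6] S. He, G. Jiang, H. Lam, and M. C. Fu. Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631.

[7] L. Aolaritei, B. P. G. Van Parys, H. Lam, and M. I. Jordan. Stochastic optimization with optimal importance sampling. arXiv:2504.03560.

[8] A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

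[9] J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. *ICML*, 2020.

[10] C.-A. Cheng, X. Yan, and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. *CoRL*, 2019.

[11] N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.

[12] S. D. Liu, C. Chen, and S. Zhang. Doubly optimal policy evaluation for reinforcement learning. *ICLR*, 2025.

[13] M. Papini, G. Manganini, A. M. Metelli, and M. Restelli. Policy gradient with active importance sampling. *Reinforcement Learning Conference*, 2024.

[14] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.*, 1996.

[15] E. L. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

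[17] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[18] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[19] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[20] Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 1990.

[21] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

## Appendix A Proof of Theorem 1

The positive constants $c,C$ may change between occurrences. The notation $\tilde O(a_n)$ means a bound $Ca_n\log^C(n+2)$ with deterministic $C$. In this appendix, constants do not depend on $\rho_0$ or $P$. Let $\mathcal F_n$ be the information after iteration $n$, and write
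$$X_m(\theta)=y_m(\theta)-\mathbb E[y_m(\theta)\mid\mathcal F_{m-1}],\qquad \bar X_n=\frac1n\sum_{m\le n}X_m,\qquad \hat g_n=\nabla\eta+\bar X_n+R_n.$$
As in [2], we handle the dependence between iterates and stored data by martingale concentration over a net.

**Lemma 1 (Bias and Noise).** *For all $\theta\in\Theta$,*
$$\|R_n(\theta)\|\le\frac Cn+\frac Cn\sum_{m\le n}\frac{\|\theta-\theta_m\|^2}{\log^2\ell_m}. \tag{6}$$
*There are events $E_n$ with $\mathbb P(E_n^c)\le Ce^{-\log^2n}$ on which, for all $\theta,\theta'\in\Theta$ and $n/2\le m\le n$:*

- *(a) $\|\bar X_n(\theta)\|=\tilde O(n^{-1/2})$.*
- *(b) $\|\bar X_n(\theta)-\bar X_n(\theta')\|\le\tilde O(n^{-1/2})(\|\theta-\theta'\|+n^{-1})$.*
- *(c) $\|\bar X_n(\theta)-\bar X_m(\theta)\|\le\tilde O(n^{-1})\sqrt{n-m}$.*
- *(d) The averages in step 3 before clipping, and $N_n/n$, are within $\tilde O(n^{-1/2})$ of the corresponding averages of conditional means.*

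*Proof.* The norm and Lipschitz constant of $G_t$ are at most $C(t+1)\gamma^t$. By (1), the expected critic terms in (3) telescope to zero, since $T_{j_m}\le\ell_m$. Put $W_t=p_\theta(h_t)/p_{\theta_m}(h_t)$. Then
$$\mathbb E[y_m(\theta)\mid\mathcal F_{m-1}]=\sum_{t\le\ell_m}\mathbb E_{\theta_m}\big[\min\{W_t,\ell_m\}G_t(\theta)\big].$$
Since $W_t\le e^{Ct\|\theta-\theta_m\|}$, clipping is inactive for $t\le t^*:=\log\ell_m/(C\|\theta-\theta_m\|)$. Since $\mathbb E_{\theta_m}W_t=1$, its total effect is at most $C\sum_{t>t^*}(t+1)\gamma^t\le C/(t^*)^2$. The omitted terms with $t>\ell_m$ sum to $O(m^{-2})$. Averaging gives (6).

Next, for $j\in\mathcal I_{n+1}$ we have $p_\vartheta/b_{j,\vartheta}\le\ell_{n+1}\gamma^{-(t-T_j)^+}$. Also $1/q_m=\tilde O(1)$, and $z\mapsto\min\{e^z,\ell\}$ is $\ell$-Lipschitz. So for $m\le n$, the norm and Lipschitz constant of $X_m$ are $\tilde O(1)$. The factors in $\omega_{m,j}$ cancel from time $\max(T_j,T_{j_m})\le\log\ell_{n+1}$ onward. Hence $\omega_{m,j}$, and every summand in (d), is also $\tilde O(1)$.

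By Azuma's inequality, a sum of $k$ scalar martingale differences bounded by $A$ exceeds $A\sqrt k\log^2n$ in absolute value with probability at most $2e^{-(\log^4n)/2}$. Apply this coordinatewise to the sums in (d). Apply it also to sums of $X_m$ over every interval in $[1,n]$, at all points of an $n^{-2}$-net of $\Theta$, and to their differences between net points. There are polynomially many such sums. A union bound and the Lipschitz property give (a), (b) and (d). They give (c) through
$$\bar X_n-\bar X_m=\frac1n\sum_{m<i\le n}X_i-\frac{n-m}{n}\bar X_m.\qquad\square$$

**Lemma 2 (Ascent).** *Let $\varepsilon_n=\|\hat g_n(\theta_n)-\nabla\eta(\theta_n)\|$ and $\Delta_n=\theta_{n+1}-\theta_n$. Then $\|\Delta_n\|\le C\alpha_n(1+\varepsilon_n)$, and beyond a deterministic index,*
$$\eta(\theta_{n+1})-\eta(\theta_n)\ge\alpha_n\big(c\,\chi(\theta_{n+1})^2-C\varepsilon_n^2\big). \tag{7}$$

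*Proof.* Optimality in (2) gives
$$\big(\hat g_n(\theta_n)-\widehat F_n\Delta_n/\alpha_n\big)^\top(\theta-\theta_{n+1})\le0\qquad\text{for all }\theta\in\Theta.$$
Taking $\theta=\theta_n$ yields $\hat g_n(\theta_n)^\top\Delta_n\ge\epsilon\|\Delta_n\|^2/\alpha_n$, and hence the bound on $\Delta_n$. Since $\nabla\eta$ is Lipschitz and $\alpha_n\to0$, Young's inequality gives, for large $n$,
$$\eta(\theta_{n+1})-\eta(\theta_n)\ge\frac{\epsilon\|\Delta_n\|^2}{2\alpha_n}-\frac{\alpha_n\varepsilon_n^2}{\epsilon}.$$
The optimality condition also gives $\chi(\theta_{n+1})\le C(\|\Delta_n\|/\alpha_n+\varepsilon_n)$. Combining these two bounds proves (7). $\square$

*Proof of Theorem 1.* By Lemma 1 and Borel–Cantelli, $\varepsilon_n\to0$ almost surely. Hence $\|\Delta_n\|\le C\alpha_n$ eventually.

If $\eta(\theta_n)$ does not converge, it crosses some non-stationary value $y$ downward infinitely often. By compactness, $\chi$ is bounded away from zero where $\eta$ is close to $y$. A late downward crossing ends in that region, contradicting (7). So $\eta(\theta_n)$ converges. Since $\sum\alpha_n=\infty$, (7) also forces $\liminf\chi(\theta_n)=0$.

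Suppose $\limsup\chi(\theta_n)>2a>0$. Then there are infinitely many passages from $\chi\le a$ to $\chi\ge2a$ during which $\chi(\theta_{n+1})>a$. Since $\chi$ is Lipschitz, the step sizes in each late passage sum to at least $ca$. By (7), each raises $\eta$ by at least $ca^3$, which contradicts convergence.

Finally, $\Delta_n\to0$ makes the set of limit points connected. If it is finite, it is a single point. $\square$

## Appendix B Proof of Theorem 2

A regular point has a neighborhood $\mathcal U$ on which
$$c\|\theta-\bar\theta\|^2\le\eta(\bar\theta)-\eta(\theta)\le C\chi(\theta)^2. \tag{8}$$
From now on, constants may also depend on those in (8), on $\|H^{-1}\|$, and on the distance from $\bar\theta$ to the boundary. Let $\Omega(n_1)$ be the event that $E_m$ holds and $\theta_m\in\mathcal U$ for all $m\ge n_1$. We always take $n_1$ above a sufficiently large deterministic constant.

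**Lemma 3 (Linearization).** *On $\Omega(n_1)$,*
$$\|\theta_m-\bar\theta\|^2\le C(n_1/m)^{3/4}\qquad\text{for all }m\ge1. \tag{9}$$
*Moreover, with $\iota=(1-\beta)/6$, for all $n\ge n_1^9$,*
$$\theta_{n+1}-\bar\theta=H^{-1}\bar X_n(\bar\theta)+O(n^{-1/2-\iota}). \tag{10}$$

*Proof.* Put $u_m=\eta(\bar\theta)-\eta(\theta_m)$ and $A=(1+2\sup_\Theta|\eta|)\,n_1^{3/4}$. We show by induction that $u_m\le Am^{-3/4}$ for $m\ge n_1$. This holds at $m=n_1$.

Suppose it holds up to $n$. By (8) and the boundedness of $\Theta$, $\|\theta_m-\bar\theta\|^2\le CAm^{-3/4}$ for all $m\le n$. So (6) bounds $\|R_n(\theta_n)\|$ by $CAn^{-3/4}$. It also bounds it by a deterministic null sequence. Multiplying these bounds and using Lemma 1(a) gives $\varepsilon_n^2\le o(1)An^{-3/4}$, where $o(1)$ does not depend on $n_1$. By (7) and (8),
$$(1+c\alpha_n)u_{n+1}\le(1+o(\alpha_n))An^{-3/4}.$$
Since $n\alpha_n\to\infty$, this completes the induction and proves (9).

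Now let $n\ge n_1^9$ and $z=\bar\theta+H^{-1}\bar X_n(\bar\theta)$, and consider $n-\lceil n^\beta\log^2n\rceil\le m\le n$. By (9) and (6), both $\|\theta_m-\bar\theta\|^2$ and $\|R_m(\theta_m)\|$ are $O(n^{-2/3})$. Taylor's theorem and Lemma 1(b,c) give
$$\hat g_m(\theta_m)=-H(\theta_m-z)+\xi_m,\qquad\|\xi_m\|=O(n^{-2/3})+\tilde O(n^{-5/6}+n^{-1+\beta/2})=O(n^{-1/2-\iota}).$$
The point $\theta_{m+1}$ is interior by (9), so
$$\theta_{m+1}-z=(I-\alpha_m\widehat F_m^{-1}H)(\theta_m-z)+\alpha_m\widehat F_m^{-1}\xi_m.$$
The symmetric matrix $H^{1/2}\widehat F_m^{-1}H^{1/2}$ has eigenvalues in $[c,C]$. With $\|u\|_H=\|H^{1/2}u\|$, it follows that
$$\|\theta_{m+1}-z\|_H\le(1-c\alpha_m)\|\theta_m-z\|_H+C\alpha_m\|\xi_m\|.$$
Iterating over the window gives $\|\theta_{n+1}-z\|\le Ce^{-c\log^2n}+C\max_m\|\xi_m\|$, which is (10). $\square$

For uncapped episodes of scheme $j$ at $\vartheta$, let $L_j(\vartheta)=L(b_{j,\vartheta})$ and $\Phi_j(\vartheta)=\mathbb E[Y_{j,\vartheta}Y_{j,\vartheta}^\top]$. Put $\Psi_j=L_j(\bar\theta)\Phi_j(\bar\theta)$.

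**Lemma 4 (Design).** *The limit $\Sigma_\star$ exists, and $\inf_j\operatorname{tr}(H^{-1}\Psi_j)=\mathcal V$. Along any sequence of schemes approaching this infimum, $\Psi_j\to\Sigma_\star$.*

*Proof. Existence of the limit.* Let $b,b'$ have $L=1$ and $J\le\mathcal V+\varepsilon$. Put $w=1/b$, $w'=1/b'$ and $d\mu'=p^2|D|^2d\mu$. Since $J((b+b')/2)\ge\mathcal V$,
$$\int\frac{(w-w')^2}{2(w+w')}\,d\mu'=\frac{J(b)+J(b')}2-J\Big(\frac{b+b'}2\Big)\le\varepsilon.$$
By Cauchy–Schwarz, $\int|w-w'|\,d\mu'\le2\sqrt{\varepsilon(\mathcal V+\varepsilon)}$. This integral bounds the norm of $H^{-1/2}(\Sigma(b)-\Sigma(b'))H^{-1/2}$, so all minimizing sequences have a common limit.

*No scheme does better.* Run scheme $j$ at $\bar\theta$, and let $b=b_{j,\bar\theta}$. Put
$$w_t=p(h_t)/b(h_t),\qquad I_t=\mathbf 1\{t\le\nu\},\qquad Y^\circ=\sum_tI_tw_tD_t.$$
Write $Y=Y_{j,\bar\theta}=\sum_kI_kw_kf_k$, where $f_k$ is the bracket in (3). Both series converge absolutely in $L^2$, because $\gamma^tw_t$ is bounded.

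The terms of $Y^\circ$ are orthogonal, so $\mathbb E[Y^\circ Y^{\circ\top}]=\Sigma(b)$. In $\mathbb E[YY^{\circ\top}]$, the $(k,t)$ term vanishes for $k<t$ and equals $\mathbb E_{\bar\theta}[w_tf_kD_t^\top]$ for $k\ge t$. Moreover,
$$\mathbb E_{\bar\theta}\Big[\sum_{k\ge t}f_k\,\Big|\,h_t\Big]=U_t-\varphi_j(h_{t-1},a_{t-1}).$$
Hence $\mathbb E[YY^{\circ\top}]=\Sigma(b)$, and
$$\Psi_j-L(b)\Sigma(b)=L(b)\,\mathbb E\big[(Y-Y^\circ)(Y-Y^\circ)^\top\big]\succeq0. \tag{11}$$

*Schemes approach $\mathcal V$.* Take a nearly optimal plan. Adding a small multiple of $b^0$ does not increase $J$ and increases $L$ only slightly. Rescale the result to a plan $b$ with $b(h_0)=1$. Now $w_t\le C_b\gamma^{-t}$, and at each depth the action and stopping probabilities of $b$ are bounded away from zero.

For $t<T$, use these probabilities and the critic $\varphi(h_t,a)=\bar U_{t+1}(h_t,a)$. Afterward use the default continuation at $\bar\theta$. Since
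$$U_t=G_t(\bar\theta)+\sum_a\pi_{\bar\theta}(a|s_t)\bar U_{t+1}(h_t,a),$$
we have $f_t=D_t$ for $t<T$. Each later term of $Y$ has $L^2$ norm $O((t+1)\gamma^{t/2})$, uniformly in $T$. So the second moment tends to $\Sigma(b)$ as $T\to\infty$. The cost is $\sum_{t<T}\int b\,d\mu_t+(1-\gamma)^{-1}\int b\,d\mu_T$, which tends to $L(b)$.

For fixed $T$, replace the two tables by their $\mu_t$-averages over finer and finer product cells, rounded to rationals with vanishing error. By martingale convergence they converge almost everywhere. They stay bounded, and all probabilities stay bounded away from zero. Dominated convergence gives convergence of the cost and the second moment.

Together with (11), this identifies the infimum. Along a minimizing sequence of schemes, the plans minimize (4) and the positive semidefinite difference in (11) tends to zero. Thus $\Psi_j\to\Sigma_\star$. $\square$

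**Lemma 5 (Selection).** *On $\Omega(n_1)$, for $n\ge n_1^9$,*
$$\operatorname{tr}(H^{-1}\Psi_{j_{n+1}})\le\min_{j\in\mathcal I_{n+1}}\operatorname{tr}(H^{-1}\Psi_j)+\tilde O(n^{-1/4}),$$
$$B\operatorname{Cov}(X_{n+1}(\bar\theta)\mid\mathcal F_n)=\Psi_{j_{n+1}}+\tilde O(n^{-1/3}),\qquad\mathbb E[N_{n+1}-N_n\mid\mathcal F_n]=B+\tilde O(n^{-1/3}).$$

*Proof.* Let $j\in\mathcal I_{n+1}$. The norm of $Y_{j,\vartheta}$ and its Lipschitz constant in $\vartheta$ are at most $\tilde O(1)(\nu+1)^2$. The score of the episode law in $\vartheta$ has norm at most $C\nu$, and $\mathbb P(\nu\ge T_j+k)\le\gamma^k$. So $L_j$ and $\Phi_j$ have norms and Lipschitz constants $\tilde O(1)$. Capping at $\ell_m$ with $m>n/2$ changes them by $O(1/n)$.

By (9) and Lemma 1(d), $\widehat L_{n,j}$ and $\widehat\Phi_{n,j}$ are within $\tilde O(n^{-1/3})$ of $L_j(\bar\theta)$ and $\Phi_j(\bar\theta)$. Clipping does not increase the error, since its interval contains $L_j(\bar\theta)$.

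By (6), (9) and Lemma 1(a), $\hat g_n-\nabla\eta=\tilde O(n^{-1/2})$ within distance $O(n^{-1/4})$ of $\bar\theta$. Hence $\widehat H_n=H+\tilde O(n^{-1/4})$. The criterion in step 3 is therefore uniformly within $\tilde O(n^{-1/4})$ of $\operatorname{tr}(H^{-1}\Psi_j)$, which proves the first claim.

For the second, let $Y$ be (3) evaluated at $\bar\theta$ on an episode of batch $n+1$. Conditionally on $\mathcal F_n$, independence of the slots gives
$$B\operatorname{Cov}(X_{n+1}(\bar\theta))=q_{n+1}^{-1}\mathbb E[YY^\top]-\mathbb EY\,\mathbb EY^\top.$$
Since $\|\theta_{n+1}-\bar\theta\|=O(n^{-1/3})$, the Lipschitz bounds give $\mathbb E[YY^\top]=\Phi_{j_{n+1}}(\bar\theta)+\tilde O(n^{-1/3})$. The bias calculation in Lemma 1 gives $\mathbb EY=O(n^{-2/3})$. Finally, $q_{n+1}^{-1}=L_{j_{n+1}}(\bar\theta)+\tilde O(n^{-1/3})$, which yields the last two claims. $\square$

*Proof of Theorem 2.* On $\mathcal E=\{\theta_n\to\bar\theta\}$, some $\Omega(n_1)$ holds almost surely. Lemmas 1(d) and 5 give $N_n/(nB)\to1$ there. By Lemmas 4 and 5, there is a deterministic sequence $\delta_m\to0$ such that, almost surely on $\mathcal E$, eventually
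$$\|B\operatorname{Cov}(X_m(\bar\theta)\mid\mathcal F_{m-1})-\Sigma_\star\|\le\delta_m.$$
Let $X_m'=X_m(\bar\theta)$ when this predictable condition holds. Otherwise let $X'_m$ be an independent bounded centered vector with covariance $\Sigma_\star/B$.

We use the following case of the martingale central limit theorem [17, Corollary 3.1]. If martingale differences are deterministically bounded by $o(\sqrt m)$ and their conditional covariances converge to a constant matrix, then their sums divided by $\sqrt n$ converge in law to the centered normal with that covariance.

This applies to $(X_m')$. It also applies after conditioning on any positive-probability event determined by finitely many iterations. Such events approximate $\mathcal E$ in probability, so the same limit holds conditionally on $\mathcal E$. On $\mathcal E$, $X_m'=X_m(\bar\theta)$ eventually. Equation (10) and Slutsky's lemma finish the proof. $\square$

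## Appendix C Proof of Theorem 3

### C.1 The Upper Bound

Primes denote quantities for $M'\in\mathfrak M_\delta$. Each derivative of $\eta'$ of order at most three is a series with terms bounded by $C(t+1)^3\gamma^t$. The measure of length-$t$ histories changes by a density between $(1-\delta)^{t+1}$ and $(1+\delta)^{t+1}$. So these derivatives converge uniformly to those of $\eta$ as $\delta\to0$.

For small $\delta$, each $M'$ therefore has a single stationary point $\bar\theta'$, which is regular, and $(\bar\theta',H')\to(\bar\theta,H)$ uniformly. Moreover, (8) holds on $\mathcal U=\Theta$ with uniform constants. Near $\bar\theta$ this follows from strong concavity. Elsewhere, both the optimality gap and $\chi'$ are bounded away from zero. Thus Lemmas 3 and 5 hold uniformly over $\mathfrak M_\delta$. For each fixed $j$, the geometric tail of $\nu$ similarly gives $\Psi_j'\to\Psi_j$ uniformly as $\delta\to0$.

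Let $n=\lfloor(N-N^{3/4})/B\rfloor$ and $n_1=\lfloor n^{1/18}\rfloor$, and consider the algorithm without a budget. The event $\Omega(n_1)$ fails with probability $O(n^{-2})$. On it, Lemma 5 applies from iteration $\sqrt n$ onward. Together with Lemma 1(d), this gives $N_n\le nB+\tilde O(n^{2/3})\le N$ for large $N$, so the budget is not exceeded.

On the same event, (10), Lemma 1(a) and Taylor's theorem give
$$\eta'(\bar\theta')-\eta'(\theta_{n+1})=\tfrac12\bar X_n(\bar\theta')^\top(H')^{-1}\bar X_n(\bar\theta')+o(1/n).$$
The increments $X_m(\bar\theta')$ are orthogonal and $\tilde O(1)$. Taking expectations and using Lemma 5, we obtain for every fixed $j$
$$N\,\mathrm{Risk}_N(M')\le\tfrac12\operatorname{tr}\big((H')^{-1}\Psi_j'\big)+o(1),$$
uniformly in $M'$. Let $N\to\infty$, then $\delta\to0$, and take the infimum over $j$ using Lemma 4. $\square$

### C.2 The Lower Bound

Assume $\mathcal V>0$, since otherwise there is nothing to prove. We first find a history-dependent perturbation that is hard for every plan, by the first-order argument of optimal design [18]. We then apply the van Trees inequality [19]. Finally, we reproduce the perturbation inside $\mathfrak M_\delta$ using random signs on fine partitions, a device from [20, 21].

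**Step 1: a perturbation that is hard for every plan.** Fix $\varepsilon>0$ and $T$. Plans that vanish beyond depth $T$ and satisfy $L(b)\le1$ form a closed, bounded, convex subset of $L^2(\mu)$. On this set, the continuous convex functional
$$b\mapsto\sum_{t\le T}\int\frac{p^2|D|^2}{b+\varepsilon b^0}\,d\mu_t$$
attains its minimum $v$ at some $b^*$. Testing (4) with $b^*+\varepsilon b^0$ gives
$$\mathcal V\le\Big(1+\frac{\varepsilon}{1-\gamma}\Big)\Big(v+\frac C\varepsilon\sum_{t>T}(t+1)^2\gamma^t\Big).$$
By choosing $\varepsilon$ small and then $T$ large, we can make $v$ exceed any given number below $\mathcal V$.

Put $g=pH^{-1/2}D/(b^*+\varepsilon b^0)$ up to depth $T$, and $g=0$ beyond. This function is bounded. It is also *centered*, meaning that its integral over the last state is zero given the earlier states and actions. The first-order condition at $b^*$ says that $\int b\|g\|^2d\mu\le\int b^*\|g\|^2d\mu\le v$ for every feasible $b$. By truncation and scaling,
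$$\int p\,g^\top H^{-1/2}D\,d\mu=v_1,\qquad\int b\|g\|^2d\mu\le v_2L(b)\quad\text{for every plan }b, \tag{12}$$
with $v_1=v_2=v$.

Finite sums of bounded product functions are dense in each $L^2(\mu_t)$, and centering is a contraction. Hence $g$ can be approximated in $L^2(\mu)$ by a finite sum $\sum_iz_i\Gamma_i$ with $z_i\in\mathbb R^d$. Here $\Gamma_i$ is supported at a single depth $t_i\le T$ and has the form
$$\Gamma_i=\Big(\prod_{k<t_i}f_{ik}(s_k,a_k)\Big)\big(f_i(s_{t_i})-Pf_i(s_{t_i-1},a_{t_i-1})\big),\qquad|f_{ik}|,|f_i|\le1.$$
We write $Pf(s,a)=\int f\,dP(\cdot|s,a)$, and use $\rho_0f=\int f\,d\rho_0$ instead when $t_i=0$.

Every plan satisfies $b\le L(b)$ pointwise. So the approximation satisfies (12) with $v_1,v_2$ arbitrarily close to $v$. From now on, $g$ denotes this finite sum. It suffices to prove the lower bound $v_1^2/(2v_2)$.

**Step 2: the information bound.** For $\|x\|\le r$, put
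$$\Lambda_x(h_t)=1+x^\top\sum_{k\le t}g(h_k),\qquad\varrho=r(T+1)\|g\|_\infty,$$
with $r$ so small that $\varrho<1$. Since $g$ is centered, $\Lambda_x$ is a positive martingale. It defines a history-dependent environment with objective
$$\eta_x(\theta)=\sum_t\gamma^t\int p_\theta r_\theta\Lambda_x\,d\mu_t.$$

Fix a learner. Relative to $M$, its data have likelihood ratio $\prod_\tau\Lambda_x(\tau)$, the product being over episodes. Given its random seed and the earlier episodes, the next episode follows some plan $b$, which includes stopping when the budget is spent. The score of that episode is $\sum_{k\le\nu}g(h_k)/\Lambda_x(\tau)$. Under $x$ it has conditional mean zero. By (1) and (12), its conditional second moment is at most
$$\frac{v_2L(b)}{1-\varrho}\le\frac{v_2\,\mathbb E_x[\nu+1\mid\text{past}]}{(1-\varrho)^2}.$$
Summing over episodes, the Fisher information has trace at most $Nv_2/(1-\varrho)^2$.

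For small $r$, $\eta_x$ has a unique maximizer $\bar\theta_x$, which is $C^1$ in $x$ by the implicit function theorem. Since $\mathbb E_{\bar\theta}[\sum_{t\ge k}G_t(\bar\theta)\mid h_k]=U_k$ and $g$ is centered,
$$\partial_x\nabla\eta_x(\bar\theta)=\int pDg^\top d\mu.$$
Thus $\psi(x)=H^{1/2}\bar\theta_x$ satisfies $\operatorname{div}\psi(0)=v_1$.

Let $\varpi$ be a smooth density supported in $\{\|x\|<r\}$ with $I_r=\int\|\nabla\varpi\|^2/\varpi<\infty$. For any bounded estimator $\hat\psi$, integration by parts shows that the inner product of $\hat\psi-\psi(x)$ with the joint score of prior and data has mean $\int\varpi\operatorname{div}\psi$. Cauchy–Schwarz then gives
$$\int\mathbb E_x\|\hat\psi-\psi(x)\|^2\varpi(x)\,dx\ge\frac{\big(\int\varpi\operatorname{div}\psi\big)^2}{I_r+Nv_2/(1-\varrho)^2}. \tag{13}$$

To pass from squared error to suboptimality, fix $\varepsilon'\in(0,1)$. Choose a ball around $\bar\theta$ on which $-\nabla^2\eta_x\succeq(1-\varepsilon')H$ for all small $x$. Outside it, the optimality gap is at least some $c_0>0$ for all small $x$. Choose a smaller closed $H$-ball around $\bar\theta$ of squared $H$-diameter at most $2c_0$, and take $r$ so small that it contains every $\bar\theta_x$. If $\tilde\theta$ is the $H$-projection of $\hat\theta$ onto this smaller ball, then
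$$\eta_x(\bar\theta_x)-\eta_x(\hat\theta)\ge\tfrac{1-\varepsilon'}2\|\tilde\theta-\bar\theta_x\|_H^2.$$
Apply (13) to $\hat\psi=H^{1/2}\tilde\theta$. Writing $\mathrm{Risk}_N(x)$ for the expected gap in environment $x$, we obtain
$$\liminf_{r\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\text{learners}}\ \sup_{\|x\|\le r}N\,\mathrm{Risk}_N(x)\ge\frac{v_1^2}{2v_2}. \tag{14}$$

**Step 3: realization by time-homogeneous MDPs.** Take one of the finite partitions of $\mathcal S$. For each $i$ and $0\le k<t_i$, let $\zeta_{ik}:\mathcal S\to\{\pm1\}$ be constant on cells, with fair signs independent across cells and indices. Set $\zeta_{it_i}=f_i$. Define $M_{x,\zeta}$ by multiplying $\rho_0(ds)$ and $P(ds'|s,a)$, respectively, by
$$1+\sum_i\lambda^{-t_i}(x^\top z_i)\big(\zeta_{i0}(s)-\rho_0\zeta_{i0}\big),$$
$$1+\lambda\sum_i\sum_{k=1}^{t_i}\zeta_{i,k-1}(s)f_{i,k-1}(s,a)\big(\zeta_{ik}(s')-P\zeta_{ik}(s,a)\big).$$
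Both factors integrate to one. Choose $\lambda>0$ with $2\lambda\sum_it_i\le\delta$, and then $r$ with $2r\sum_i\lambda^{-t_i}\|z_i\|\le\delta$. Then $M_{x,\zeta}\in\mathfrak M_\delta$ for every partition, every choice of signs and every $\|x\|\le r$.

Let $\Lambda_{x,\zeta}(h)$ be the product of these factors along $h$. We claim that, for any finite collection of histories whose states are all distinct,
$$\mathbb E_\zeta\prod_h\Lambda_{x,\zeta}(h)\longrightarrow\prod_h\Lambda_x(h)\qquad\text{as the partition is refined}. \tag{15}$$

For a random label,
$$\mathbb E_\zeta\big(P\zeta_{ik}(s,a)\big)^2=\sum_{\text{cells }Q}P(Q|s,a)^2.$$
This decreases to the probability that two independent draws from $P(\cdot|s,a)$ coincide, which is zero. The same holds for $\rho_0$. All factors are bounded, so in the limit we may drop the centering terms of the random labels. The states eventually lie in distinct cells, and their signs are then independent. It therefore suffices to treat one history.

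Expand its product. A term picks either 1 or a summand indexed by $(i,k)$ from each factor. The initial factor offers only $k=0$, and transition factors offer only $k\ge1$. For a nonzero mean, every random sign must appear twice. So a pick $(i,k)$ with $k\ge1$ must be preceded by $(i,k-1)$, and a pick with $k<t_i$ must be followed by $(i,k+1)$.

Every chain of picks thus starts at the initial factor, which supplies only one pick. The surviving terms are 1 and the single complete chains $(i,0),\dots,(i,t_i)$ that fit in the history. Such a chain contributes $(x^\top z_i)\Gamma_i$. This proves (15).

Apply (15) to one history, and to two histories under $\mu_t\otimes\mu_t$. Their states are almost everywhere distinct, because the laws have no atoms. By dominated convergence, each term in the series for $\eta_{M_{x,\zeta}}(\theta)$ converges in mean square to the corresponding term of $\eta_x(\theta)$. The series have uniformly geometric tails, and the objectives are uniformly Lipschitz. Hence
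$$\mathbb E_\zeta\sup_\Theta|\eta_{M_{x,\zeta}}-\eta_x|\to0. \tag{16}$$

Now fix $N$, $x$ and a learner. By (16), replacing its optimality gap in $M_{x,\zeta}$ by the gap for $\eta_x$ changes its $\zeta$-averaged risk by $o(1)$. Under $M$, its observed states are almost surely distinct, and the likelihood ratios are bounded by $(1+\delta)^N$. So (15), Fubini's theorem and dominated convergence give
$$\mathbb E_\zeta\,\mathrm{Risk}_N(M_{x,\zeta})\to\mathrm{Risk}_N(x).$$
Therefore, for every learner, every $N$ and all sufficiently small $r$,
$$\sup_{M'\in\mathfrak M_\delta}\mathrm{Risk}_N(M')\ge\sup_{\|x\|\le r}\mathrm{Risk}_N(x).$$
Combining this with (14) and Step 1 proves part (ii). $\square$
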